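# THE PRICE OF IGNORING THE RANDOMIZATION PROBABILITIES WHEN SELECTIONS MAY BE DEPENDENT

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Robins and Ritov showed that, without smoothness assumptions, no estimator that ignores the randomization probabilities is uniformly consistent for a population mean or an average treatment effect. In their model subjects are selected independently. We ask what happens if the sampler, who sees all the covariates, must give each subject exactly the prescribed probability but may make the selections dependent. The likelihood for the outcome law is unchanged, and so is the advice of the likelihood principle.

For dichotomous outcomes and probabilities bounded away from 0 (in a trial, also from 1), we show that under a suitable design a single estimator that ignores the probabilities is uniformly $n^{1/2}$-consistent. We determine the asymptotic minimax mean squared error of such pairs of design and estimator, including the constant, in terms of a mutual information constraint. It is never more than twice the minimax risk with the probabilities known. In a survey the factor 2 cannot be improved in general, but falls to at most 16/15 if no probability exceeds one half. The factor is 1 precisely when an entropy inequality holds. Finally, if the probabilities are not constant and the design must stay within Kullback–Leibler divergence $D\le n$ of independent sampling, the minimax risk is of exact order $1/(1+D)$. Our optimal designs are obtained by random coding and are not computationally practical.

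## 1. INTRODUCTION

Suppose a covariate $X_i$ is observed on each of $n$ subjects, and a dichotomous outcome $Y_i$ is observed only if $R_i=1$, which happens with known probability $\pi(X_i)$. The likelihood factors into a part involving $p(x)=E(Y\mid X=x)$ and a part involving $\pi$. The likelihood principle therefore tells the analyst to draw the same inference about $\psi=E(Y)$ whatever $\pi$ may be. Robins and Ritov [1] call such methods strict factorization-based (SFB). They proved that no SFB estimator is uniformly consistent when $p$ and $\pi$ are unrestricted, although the Horvitz–Thompson (HT) estimator is uniformly $n^{1/2}$-consistent. They also showed that an SFB analyst has no valid confidence intervals of shrinking length, in a survey or in a randomized trial.

Later work has extended this result [2, 3] and constructed Bayes procedures that use the randomization probabilities or estimates of them [2, 4]. That work retains the assumption that the $R_i$ are independent. Yet the function $\pi$ fixes only their marginal laws. Samplers routinely choose the joint law to suit an estimator, as in Lahiri's design for the ratio estimator [5] and in balanced sampling [6]. Such a choice leaves the factorization of the likelihood intact [7]. This suggests a question that, to our knowledge, has not been asked. *If every subject must be selected with exactly the prescribed probability, but the sampler may choose the joint law, how much is lost by an analyst who ignores those probabilities?*

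We now outline the answer. Section 2 defines the problem. Section 3 gives an elementary design under which an unweighted stratified mean is uniformly $n^{1/2}$-consistent for a restricted range of probabilities. That range includes the laws used in [1] to rule out uniform consistency.

Section 4 contains our main result. A sampler with prescribed marginal probabilities still has exponentially many samples to choose from, and the choice can convey information. The analyst fixes in advance a table that assigns a vector of weights to each possible sample. The sampler favours samples whose tabulated weights resemble the HT weights. The entropy of the randomization limits how close the resemblance can be. We show that this limit determines the asymptotic minimax risk over all designs and all SFB estimators, linear or not.

In Section 5 we compare that risk with the risk attainable when $\pi$ is known, and find that the ratio always lies between 1 and 2. In Section 6 we show how much dependence is needed, which gives a quantitative version of the Robins–Ritov theorem for arbitrary designs. Section 7 discusses the scope of the results. The longer proofs are in the Appendix.

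Several ideas are borrowed from information theory. Our information constraint is the one found by Cuff and Zhao [8] for signalling through actions, following Gossner *et al.* [9]. Their criterion is convergence of empirical frequencies. We need exact selection probabilities, bias $o(n^{-1/2})$ and an exact variance, uniformly in $\pi$. For this we adapt the high-probability soft covering argument of Cuff [10]. Our lower bound is related to work on estimation under communication constraints [11, 12]. In particular, Hadar *et al.* [12] bound the Fisher information at independence and transfer the bound to other parameter values, as we do by a different device. In our problem the function relating the outcome to $\pi$ is unknown, and its least favourable choice depends on the design.

## 2. DESIGNS WITH PRESCRIBED RANDOMIZATION PROBABILITIES

Let $X_1,\dots,X_n$ be independent and uniform on $[0,1]^k$, and fix $\sigma\in(0,1/2)$. We treat two problems together. The set $\mathcal A$ lists the values of $R_i$ for which an outcome is observed.

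* In the *survey*, $\mathcal A=\{1\}$. The outcome $Y_i$ is Bernoulli with mean $p(X_i)$, and $\psi=\int p$. The class $\Gamma$ consists of all measurable $\pi$ with values in $[\sigma,1]$.
* In the *trial*, $\mathcal A=\{0,1\}$. The potential outcomes $Y_i(r)$ are Bernoulli with means $p_r(X_i)$, we observe $Y_i=Y_i(R_i)$, and $\psi=\int(p_1-p_0)$. The class $\Gamma$ consists of all measurable $\pi$ with values in $[\sigma,1-\sigma]$.

Covariates and outcomes are independent and identically distributed (i.i.d.) across subjects. The outcome law, denoted by $p$ in both problems, is otherwise unrestricted. Bold letters denote vectors indexed by subjects, and $T_i=\pi(X_i)$.

**Definition.** A *design* is a measurable family of laws $d(\cdot\mid\mathbf x,\mathbf t)$ on $\{0,1\}^n$ under which $\Pr(R_i=1)=t_i$ for every $i$. The vector $\mathbf R$ is drawn from $d(\cdot\mid\mathbf X,\mathbf T)$, independently of the outcomes given $\mathbf X$. An *SFB estimator* is a function of $\mathbf X$, $\mathbf R$ and the observed outcomes that does not depend on $\pi$.

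The model of [1] is the design with independent $R_i$. Under every design the outcomes are missing at random and the HT estimator is unbiased. In the survey, the likelihood is
$$d(\mathbf R\mid\mathbf X,\mathbf T)\prod_{i:R_i=1}p(X_i)^{Y_i}\{1-p(X_i)\}^{1-Y_i},$$
and the trial is analogous. So the factorization on which the likelihood principle acts is unchanged. We measure performance by
$$\mathcal R_n(\hat\psi,d,\pi)=\sup_p E(\hat\psi-\psi)^2 .$$

Let $\mu_\pi$ be the law of $\pi(X)$, and let $\Gamma_\mu=\{\pi\in\Gamma:\mu_\pi=\mu\}$. Given $\mu$, let $T\sim\mu$ and $\Pr(R=1\mid T)=T$. Write $T^{(1)}=T$ and $T^{(0)}=1-T$. With $h(t)=-t\log t-(1-t)\log(1-t)$, define
$$H(\mu)=E\,h(T),\qquad V_0(\mu)=\sum_{r\in\mathcal A}E\frac1{T^{(r)}},\qquad \Delta(\mu)=V_0(\mu)-\sum_{r\in\mathcal A}\frac1{E\,T^{(r)}} .$$
Thus $H$ is the entropy of the randomization per subject, and $\Delta>0$ unless $\mu$ is a point mass. We write Ent for Shannon entropy, taken to be infinite for a law that is not discrete. We write $I$ for mutual information and KL for Kullback–Leibler divergence. Logarithms are natural.

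**Remark 1.** When $\pi$ is known, the minimax risk over designs and estimators is $\{V_0+o(1)\}/(4n)$. It is attained under independent sampling by the HT estimator applied to $Y_i-1/2$. For the lower bound, let the outcome mean in arm $r\in\mathcal A$ be $\{1+\tau(2r-1)/T^{(r)}\}/2$ with $|\tau|\le n^{-1/4}$. Under any design the Fisher information is $nV_0\{1+o(1)\}$ and $d\psi/d\tau=V_0/2$, so the van Trees inequality [13] applies. Finite-sample analogues for unbiased estimators are given in [14].

## 3. A STRATIFIED MEAN THAT NEEDS NO WEIGHTS

In the survey, list the subjects in lexicographic order of $X_i$ and divide them into consecutive strata of size $m$, where $m$ divides $n$. Let $\hat\psi_S$ be the average, over strata, of the unweighted means of the observed outcomes.

**Theorem 1.** *Let $0<a\le b$, $b^2<a$ and $m\ge1/(a-b^2)$. There is a design under which $\hat\psi_S$ is unbiased and $\mathcal R_n\le(m+1)/(4n)$ for every $\pi$ with values in $[a,b]$.*

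*Proof.* Sample the strata independently. In a stratum with probabilities $t_1,\dots,t_m$, put $j=\lceil mb\rceil\ge2$ and
$$u_i=\frac{j(t_i-1/m)}{j-1},\qquad v_i=\frac{j/m-t_i}{j-1},\qquad \alpha=\frac{\sum_it_i-1}{j-1}.$$
The $u_i$ and $v_i$ are non-negative, $\sum u_i=j\alpha$ and $\sum v_i=1-\alpha$. Also $u_i\le\alpha$, because
$$j(t_i-1/m)\le(mb+1)(b-1/m)\le ma-1 .$$
With probability $\alpha$, draw a systematic sample of $j$ subjects with inclusion probabilities $u_i/\alpha$. Otherwise draw one subject, with probabilities $v_i/(1-\alpha)$. Subject $i$ is selected with probability $u_i+v_i=t_i$, and has expected coefficient $u_i/j+v_i=1/m$ in the stratum mean. Hence $E(\hat\psi_S\mid\mathbf X)=n^{-1}\sum p(X_i)$, which has variance at most $1/(4n)$. Given $\mathbf X$, the stratum means are independent and lie in $[0,1]$, so $\operatorname{var}(\hat\psi_S\mid\mathbf X)\le m/(4n)$. ∎

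**Remark 2.** The proof in [1] that uniform consistency is impossible uses probabilities between 0.15 and 0.35. Theorem 1 covers this range with $m=37$. A Bayesian who treats the strata as homogeneous, with independent $\mathrm{Beta}(\epsilon,\epsilon)$ priors on their means, obtains $\hat\psi_S$ as $\epsilon\to0$. That prior does not involve $\pi$.

Theorem 1 restricts the range of $\pi$ and has a poor constant. We next remove both defects.

## 4. THE MINIMAX RISK OF SFB ESTIMATORS

**Definition.** A *weight* is a real random variable $W$, defined jointly with $(T,R)$, that vanishes when $R\notin\mathcal A$. It is *unbiased* if $E\{W1(R=r)\mid T\}=1$ for each $r\in\mathcal A$. Put
$$V(\mu)=\inf\{E\,W^2:\ W\text{ unbiased},\ I(T;W\mid R)\le H(\mu)\}.\tag{1}$$

Without the information constraint, the infimum would be $V_0$, attained by the HT weight $W_{HT}=1(R\in\mathcal A)/T^{(R)}$. Since $I(T;R)=\mathrm{Ent}(R)-H$, the constraint can also be written $I(T;R,W)\le\mathrm{Ent}(R)$, which is the form found in [8].

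**Theorem 2.** *The following hold in both the survey and the trial.*

*(i) There are designs $d_n$ and SFB estimators $\hat\psi_n$, depending only on $n$ and $\sigma$, such that*
$$\limsup_{n\to\infty}\ \sup_{\pi\in\Gamma}\ \{4n\,\mathcal R_n(\hat\psi_n,d_n,\pi)-V(\mu_\pi)\}\le0 .$$

*(ii) For every $\mu$, and all designs $d_n$ and SFB estimators $\hat\psi_n$, which may depend on $\mu$,*
$$\liminf_{n\to\infty}\ \sup_{\pi\in\Gamma_\mu}4n\,\mathcal R_n(\hat\psi_n,d_n,\pi)\ge V(\mu).$$

In the survey, the estimator in (i) has the form
$$\hat\psi_n=\frac12+\frac1n\sum_iR_i\,w_i(\mathbf R)\Big(Y_i-\frac12\Big),$$
where subjects are listed in order of $X_i$ and $\mathbf w(\cdot)$ is a fixed table. One table serves for every $\pi$. Part (ii) shows that nothing further is gained by knowing $\mu$, or by using the outcomes to learn about $\pi$.

Theorem 3 below implies $V\le4/\sigma$. Restricting $\hat\psi_n$ to $[-1,1]$ and using Chebyshev's inequality, we obtain the following.

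**Corollary.** *There is a constant $C_\sigma$ such that, for every $n$, some design and SFB estimator satisfy $\sup_{\pi\in\Gamma}\mathcal R_n\le C_\sigma/n$. Under this design the interval $\hat\psi_n\pm(20C_\sigma/n)^{1/2}$, which ignores the randomization probabilities, has coverage at least 95 per cent for all $p$ and all $\pi\in\Gamma$.*

**Remark 3.** The estimator in Theorem 2(i) depends only on the unordered set of observations. The proof uses nothing about the law of $X$ beyond the absence of ties. If that law is unknown, the likelihood function determines this set, so the estimator is a function of the likelihood alone. If that law is known, the estimator is still SFB, but it uses the ranks of unsampled covariates, which the likelihood then omits.

## 5. THE PRICE OF IGNORING THE PROBABILITIES

By Theorem 2 and Remark 1, the ratio $V/V_0$ is the factor by which the sample size must grow if the analyst ignores $\pi$.

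**Theorem 3.** *The following hold for every $\mu$.*

*(i) $V_0\le V\le2V_0$. In the survey, the supremum of $V/V_0$ over all $\sigma$ and $\mu$ equals 2.*

*(ii) $V=V_0$ if and only if*
$$\sum_{r\in\mathcal A}\Pr(R=r)\,\mathrm{Ent}(T\mid R=r)\le H(\mu).\tag{2}$$

*(iii) If $H>0$ and $\rho=H/\Pr(R\in\mathcal A)$, then $V-V_0\le\Delta/(e^{2\rho}-1)$.*

**Example.** In a survey with $\pi\le b<1$ we have $\rho\ge h(b)/b$, because $h(t)/t$ is decreasing. Since $\Delta\le V_0$, part (iii) gives $V/V_0\le16/15$ when $b=1/2$, and $V/V_0<1.0016$ when $b=0.1$. These bounds hold however irregular $\pi$ may be.

**Example.** The least favourable functions $\pi$ in [1] take the values 0.15 and 0.35 equally often. The left side of (2) is then at most $0.25\log2<0.18$, while $H>0.53$. On this family, the loss from ignoring $\pi$ falls from inconsistency to nothing, to first order.

**Example.** In the trial, (2) reads $\mathrm{Ent}(T)\le h(E\,T)$. It holds with equality if half the subjects have probability $a\neq1/2$ and half have probability $1-a$. It fails whenever $\mu$ is continuous. If $1/3\le\pi\le2/3$, then $H\ge h(1/3)$, and $\Delta\le V_0/9$ by the Kantorovich inequality. Hence $V/V_0<1.044$.

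## 6. HOW MUCH DEPENDENCE IS NEEDED?

Define the *entropy deficit* of a design by
$$D(d)=\sup_{\mathbf x,\mathbf t}\Big[\sum_ih(t_i)-\mathrm{Ent}\{d(\cdot\mid\mathbf x,\mathbf t)\}\Big].$$
The expression in brackets is the Kullback–Leibler divergence of the design from independent sampling with the same probabilities.

**Theorem 4.** *(i) For every $n$, $\mu$, design $d$ and SFB estimator $\hat\psi$,*
$$\sup_{\pi\in\Gamma_\mu}\mathcal R_n(\hat\psi,d,\pi)\ge\frac{\sigma^2\Delta(\mu)^2}{8\{D(d)+20\}} .$$

*(ii) For every $n$ and $0\le D\le n$, some design with $D(d)\le D$ and some SFB estimator satisfy $\sup_{\pi\in\Gamma}\mathcal R_n\le C'_\sigma/(1+D)$, where $C'_\sigma$ depends only on $\sigma$.*

Thus, when $\pi$ is not constant, the effective sample size of an SFB analyst is at best of the order of the entropy that the sampler gives up. The case $D=0$ of part (i) recovers the failure of uniform consistency in [1], for every non-degenerate $\mu$. That failure persists for all designs with bounded deficit, and a uniform $n^{1/2}$-rate requires a deficit proportional to $n$.

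## 7. DISCUSSION

Our results do not contradict those of Robins and Ritov. The probabilities must still be used by someone. What we have shown is that the sampler can use them in the analyst's place, without changing any subject's chance of selection, at a cost of at most a factor of 2 in asymptotic minimax risk. An instruction to ignore the design does not by itself keep design information out of the analysis, because the labels of the selected subjects can carry it.

There are several limits. The sampler must see all the covariates and agree on a table with the analyst, so the results give no help when nature does the selecting. The sample size is random, and all guarantees are unconditional. The table in Theorem 2 has $2^n$ rows, and we give no efficient construction. Finally, we have not shown that the optimal estimator is a posterior mean under a prior that is independent of $\pi$.

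## APPENDIX

We use standard properties of mutual information [15], including its convexity in the conditional law and the bound
$$I(T;W\mid R)\le E\,\mathrm{KL}\{\mathrm{law}(W\mid T,R)\,\|\,Q(\cdot\mid R)\}$$
for any conditional law $Q$. We also use its lower semicontinuity under weak convergence [16]. The inequalities of Hoeffding and Bernstein are as in [17]. We prove Theorem 3 first.

### Proof of Theorem 3

An unbiased weight has $E(W\mid T,R)=W_{HT}$, so
$$E\,W^2=V_0+E(W-W_{HT})^2.\tag{3}$$
Thus $V\ge V_0$. If $H=0$, then $T=1$ and $V=V_0=1$. Assume from now on that $H>0$.

*Upper bound in (i).* Fix $s>0$, and put $L=\log(1+s)$ and $\omega=(sL)^{1/2}$. Given $T$ and $R\in\mathcal A$, write
$$x=1/T^{(R)}-1=\omega z,\qquad z=j+u,$$
with $j$ an integer and $0\le u<1$. Let $W=1+\omega J$, where $J=j+\mathrm{Bernoulli}(u)$. This weight is unbiased, with conditional variance $sLu(1-u)$. Let $Q$ give $J$ the geometric law on $\{0,1,\dots\}$ with ratio $1/(1+s)$. The conditional divergence from $Q$ is then
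$$\mathrm{KL}=zL+\log(1+1/s)-h(u).$$
We claim that
$$Lu(1-u)+zL-h(u)\le z^2L+\log(1+x).\tag{4}$$

If $j\ge1$, then (4) follows from $z^2-z\ge u$. If $j=0$, put $v=4u(1-u)$. Then (4) reads $vL/2\le h(u)+\log(1+\omega u)$. We have $h(u)\ge v\log2$, and concavity with $u\ge v/4$ gives $\log(1+\omega u)\ge v\log(1+\omega/4)$. So it suffices that $(1+s)^{1/2}\le2+\omega/2$. This holds because $(1+s)^{1/2}\le1+s^{1/2}$ and
$$s^{1/2}-\omega/2=s^{1/2}(1-L^{1/2}/2)\le1 .$$
For the last inequality, note that $s^{1/2}\le e^{L/2}$ and that $e^{y^2/2}(1-y/2)$ decreases from 1 on $[0,2]$. This proves (4).

Since $s\log(1+1/s)\le1$, inequality (4) gives
$$E(W^2\mid T,R)+s\,\mathrm{KL}\le(1+x)^2+x^2+1+s\log(1+x)\le\frac{2}{(T^{(R)})^2}+s\log\frac1{T^{(R)}} .$$
Integrate over $\{R\in\mathcal A\}$ and use $E\log(1/T^{(R)})=H$. For each $s>0$ we have found an unbiased weight with
$$E\,W^2+sI(T;W\mid R)\le2V_0+sH.\tag{5}$$

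Let $\nu(i)$ be the infimum in (1) with $H$ replaced by $i$. The function $\nu$ is convex and non-increasing. It is finite for $i>0$: multiplying a weight by an independent $\mathrm{Bernoulli}(\epsilon)/\epsilon$ variable preserves unbiasedness and multiplies its information by at most $\epsilon$. Let $-s$ be a subgradient of $\nu$ at $H$. Every unbiased weight then satisfies
$$V\le E\,W^2+s\{I(T;W\mid R)-H\}.$$
If $s>0$, (5) gives $V\le2V_0$. If $s=0$, apply (5) with its parameter tending to zero.

*Sharpness in (i).* Fix $\kappa>0$. In the survey, let $\mu$ put mass $\kappa\sigma$ at $\sigma$ and the rest at 1. Let $\sigma\to0$, and put $\ell=\log(1/\sigma)$. Then
$$V_0\to1+\kappa,\qquad \Pr(T=\sigma,R=1)=\kappa\sigma^2,\qquad H\le\kappa\sigma^2(\ell+1).$$
Take any $W$ feasible in (1) with $E\,W^2\le2\kappa+3$. Let $K$ be its law given $\{T=\sigma,R=1\}$, and let $Q$ be its law given $R=1$. The information constraint gives $\mathrm{KL}(K\|Q)\le\ell+1$.

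The event $G=\{|W|>1/(\sigma\ell)\}$ has $Q(G)=O(\sigma^2\ell^2)$. Since $K(G)\log\{1/Q(G)\}\le\mathrm{KL}(K\|Q)+\log2$, we get $K(G)\le1/2+o(1)$. Unbiasedness gives
$$1/\sigma=E_KW\le1/(\sigma\ell)+\{K(G)\,E_KW^2\}^{1/2}.$$
Hence $E\,W^2\ge\kappa\sigma^2E_KW^2\ge2\kappa-o(1)$. So $\liminf V/V_0\ge2\kappa/(1+\kappa)$, and $\kappa$ is arbitrary.

*Part (ii).* The left side of (2) is $I(T;W_{HT}\mid R)$, so (2) implies $V=V_0$. Conversely, if $V=V_0$, then by (3) there are feasible weights converging to $W_{HT}$ in mean square. Lower semicontinuity, applied for each value of $R$, gives (2).

*Part (iii).* Add to $W_{HT}$ centred normal noise with conditional variance $\operatorname{var}(W_{HT}\mid R)/(e^{2\rho}-1)$. The Gaussian channel bound gives $I(T;W\mid R=r)\le\rho$ for $r\in\mathcal A$, so the weight is feasible. Since $E\operatorname{var}(W_{HT}\mid R)=\Delta$, the result follows from (3). ∎

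In particular, $V\le4/\sigma$ in both problems.

### Two lemmas

For any weight, put
$$b_r(t)=1-E\{W1(R=r)\mid T=t\},\qquad \beta(W)=\sum_{r\in\mathcal A}E|b_r(T)| .$$
The first lemma turns a nearly feasible weight into a strictly feasible one. It is used in both parts of Theorem 2.

**Lemma 1.** *Let $\eta\in(0,1)$ and $H_0>0$. There are $\delta>0$ and a finite set $\mathcal W$, depending only on $(\eta,H_0,\sigma)$, with the following property. Suppose $H(\mu)\ge H_0$ and $W$ is a weight with*
$$E\,W^2\le5/\sigma,\qquad\beta(W)\le\delta,\qquad I(T;W\mid R)\le H+\delta .$$
*Then some unbiased weight $W'$ with values in $\mathcal W$ satisfies $E\,W'^2\le E\,W^2+\eta$ and $I(T;W'\mid R)\le H-\delta$.*

*Proof.* Choose $\alpha\in(0,1)$ so that $(y+\eta/2)/(1-\alpha)\le y+\eta$ for $0\le y\le5/\sigma$. Choose $\epsilon\in(0,1/4)$ so that
$$h(2\epsilon)+2\epsilon\log4\le\alpha H_0/3$$
and $\{y^{1/2}+\epsilon^{1/2}(1+1/\sigma)\}^2\le y+\eta/2$ on the same range of $y$. Put $\delta=\min(\epsilon^2/2,\alpha H_0/3)$, and take an integer $M\ge12/(\sigma\epsilon^2)$.

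Round $W$ toward zero to the grid $\{j/M:|j|\le M^2\}$, obtaining $W_1$. Then $E|W-W_1|\le(1+E\,W^2)/M\le\epsilon^2/2$, so $\beta(W_1)\le\epsilon^2$. Put $g=W_{HT}-E(W_1\mid T,R)$. Since $E|g|=\beta(W_1)$, the event $G=\{|g|>\epsilon\}$ has probability at most $\epsilon$.

Define $W_2$ as follows, keeping it zero when $R\notin\mathcal A$.

* On $G$, let $W_2=1/\sigma$ with probability $\sigma/T^{(R)}$, and $W_2=0$ otherwise.
* Off $G$, with probability $\epsilon$ add to $W_1$ a random sign with mean $g/\epsilon$. Otherwise leave $W_1$ unchanged.

Then $W_2$ is unbiased, and Minkowski's inequality gives $E\,W_2^2\le E\,W^2+\eta/2$. Moreover, $W_2$ is a function of $W_1$ and of a five-valued variable recording the change made. The probability of a change is at most $2\epsilon$, so this variable has entropy at most $\alpha H_0/3$. Hence $I(T;W_2\mid R)\le H+2\alpha H_0/3$.

Finally, multiply $W_2$ by an independent $\mathrm{Bernoulli}(1-\alpha)/(1-\alpha)$ variable to obtain $W'$. Then $E\,W'^2\le E\,W^2+\eta$ and
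$$I(T;W'\mid R)\le(1-\alpha)(H+2\alpha H_0/3)\le H-\delta .\qquad∎$$

The second lemma constructs the table, by the method of [10].

**Lemma 2.** *Let $\mathcal W$ be finite, and let $Q^*(\mathbf w\mid\mathbf r)>0$ be a conditional law on $\mathcal W^n$. Let $\mathcal P$ be a finite family of laws on $\{0,1\}^n\times\mathcal W^n$, and $\mathcal G$ a finite family of $[0,1]$-valued functions on that set. Let $\epsilon<1/2$. Suppose each $P\in\mathcal P$ gives probability at least $1-\epsilon$ to*
$$A_P=\{(\mathbf r,\mathbf w):P(\mathbf r,\mathbf w)\le e^{-L}Q^*(\mathbf w\mid\mathbf r)\},$$
*and that $2|\mathcal P|(|\mathcal G|+1)\exp(-\epsilon^2e^L/3)<1$. Then there are a single map $\mathbf w(\cdot)$ and laws $d_P$ on $\{0,1\}^n$ such that*
$$\Big|\sum_{\mathbf r}d_P(\mathbf r)\,g\{\mathbf r,\mathbf w(\mathbf r)\}-E_Pg\Big|\le4\epsilon\qquad(P\in\mathcal P,\ g\in\mathcal G).$$

*Proof.* Draw $\mathbf w(\mathbf r)$ from $Q^*(\cdot\mid\mathbf r)$, independently for each $\mathbf r$. Let $a_P(\mathbf r)$ be the value of $1_{A_P}P/Q^*$ at $(\mathbf r,\mathbf w(\mathbf r))$, and put
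$$Z_P(g)=\sum_{\mathbf r}a_P(\mathbf r)\,g\{\mathbf r,\mathbf w(\mathbf r)\}.$$
The terms are independent and lie in $[0,e^{-L}]$. Their sum has mean $E_P(g1_{A_P})\le1$, and hence variance at most $e^{-L}$. By Bernstein's inequality, it differs from its mean by more than $\epsilon$ with probability at most $2\exp(-\epsilon^2e^L/3)$. So some realization satisfies $|Z_P(g)-E_Pg|\le2\epsilon$ for all $P$ and all $g\in\mathcal G\cup\{1\}$. Take $d_P=a_P/Z_P(1)$. Normalizing changes each expectation by at most $|Z_P(1)-1|\le2\epsilon$. ∎

### Proof of Theorem 2(i)

Fix $\eta\in(0,1)$. We construct a design and an estimator with $4n\mathcal R_n\le V(\mu_\pi)+4\eta$ for all $\pi\in\Gamma$ and all $n\ge n_0(\eta,\sigma)$. The theorem follows by letting $\eta$ decrease sufficiently slowly with $n$. Constants below depend only on $\eta$ and $\sigma$.

*Step 1: constants.* Choose $M$ so large that
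$$M^{-3}+\frac1{\sigma M}\le\frac12,\qquad \frac{6\log M}{M}\le\frac\sigma2,\qquad\frac1M\le\frac{\eta^2}2 .$$
Choose $H_0\in(0,h(\sigma)]$ with $(M+1/\sigma)H_0/\sigma\le\eta^2/2$. Take $\delta$ and $\mathcal W$ from Lemma 1, and add to $\mathcal W$ the values $0$, $1-M^{-2}$ and $1-M^{-2}+M$.

*Step 2: the table.* Define $Q^*(\cdot\mid\mathbf r)$ by first choosing uniformly one of the possible arrays of counts of the pairs $(r_i,w_i)$, and then choosing $\mathbf w$ uniformly among vectors with those counts. There are at most $(n+1)^{2|\mathcal W|}$ arrays. Hence, for every conditional law $Q$ on $\mathcal W$,
$$Q^*(\mathbf w\mid\mathbf r)\ge(n+1)^{-2|\mathcal W|}\prod_iQ(w_i\mid r_i).$$

Call a product law $P=\prod_iP_i$ for the pairs $(R_i,W_i)$ *admissible* if:

(a) $W_i=0$ when $R_i\notin\mathcal A$, and $E_P\{W_i1(R_i=r)\}=1$ for $r\in\mathcal A$;

(b) $P(A_P)\ge1-n^{-3}$, with $L=n^{1/3}$.

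For large $n$, condition (b) holds whenever, for some $Q$,
$$P\Big(\sum_i\ell_i>-2n^{1/3}\Big)\le n^{-3},\qquad\ell_i=\log\frac{P_i(R_i,W_i)}{Q(W_i\mid R_i)}.\tag{6}$$
Put $\operatorname{cost}(P)=n^{-1}\sum E_PW_i^2$.

Partition the probability vectors of each factor into boxes of side $n^{-4}/|\mathcal W|$. Keep one admissible law from each product of boxes that contains one. This gives a family $\mathcal P$ with $\log|\mathcal P|=O(n\log n)$. Every admissible law is within $n^{-3}$ of a member of $\mathcal P$ in total variation.

For an array $\mathbf y$ of potential outcomes, let $z_i=y_i-1/2$ in the survey and $z_i=y_i(1)-y_i(0)$ in the trial. Define
$$e_{\mathbf y}(\mathbf r,\mathbf w)=\frac1n\sum_i\big[1(r_i\in\mathcal A)(2r_i-1)w_i\{y_i(r_i)-1/2\}-z_i\big],$$
where $y_i(1)=y_i$ in the survey. For admissible $P$,
$$E_Pe_{\mathbf y}=0,\qquad E_Pe_{\mathbf y}^2=\frac{\operatorname{cost}(P)}{4n}-\frac1{n^2}\sum_iz_i^2.\tag{7}$$

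Let $\mathcal F$ be the set of $\mathbf r$ with at most $2n^{2/5}$ zeros. Let $\mathcal G$ consist of the coordinates $r_i$, the indicator of $\mathcal F$, and all the functions $e_{\mathbf y}$ and $e_{\mathbf y}^2$, rescaled to $[0,1]$. Then $\log|\mathcal G|=O(n)$. For large $n$, Lemma 2 applies with $\epsilon=n^{-3}$ and supplies $\mathbf w(\cdot)$ and the laws $d_P$.

*Step 3: the estimator and the design.* List the subjects in lexicographic order of $X_i$. Let
$$\hat\psi=c_0+\frac1n\sum_{i:R_i\in\mathcal A}(2R_i-1)\,w_i(\mathbf R)\,(Y_i-1/2),$$
with $c_0=1/2$ in the survey and $c_0=0$ in the trial. In the survey only, replace all the weights by 1 if $\mathbf R\in\mathcal F$. Put $\bar\psi=c_0+n^{-1}\sum z_i$, which has mean $\psi$. Unless the replacement occurs, $\hat\psi-\bar\psi=e_{\mathbf Y}\{\mathbf R,\mathbf w(\mathbf R)\}$.

Given $\mathbf t$, consider the members of $\mathcal P$ with $|P(R_i=1)-t_i|\le n^{-3}$ for all $i$. Choose the one of least cost, breaking ties in a fixed order, and draw $\mathbf R$ from $d_P$. The resulting marginal probabilities $t_i'$ satisfy $|t_i'-t_i|\le5n^{-3}$. Correct them as follows:

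* if $t_i'<t_i$, change a 0 in position $i$ to 1 with probability $(t_i-t_i')/(1-t_i')$;
* if $t_i'>t_i$, change a 1 in position $i$ to 0 with probability $(t_i'-t_i)/t_i'$.

The marginals are now exactly $t_i$, and $\mathbf R$ is altered with probability at most $5n^{-2}$. Hence expectations of the functions in $\mathcal G$ differ from those under $P$ by $O(n^{-2})$.

If no member of $\mathcal P$ qualifies, sample independently. In the survey, also sample independently if $m(\mathbf t)=\sum(1-t_i)\le n^{2/5}$. This defines a design.

*Step 4: the case $H(\mu_\pi)\ge H_0$.* This case includes every trial. By Lemma 1 there is an unbiased $\mathcal W$-valued weight $W'$ with $E\,W'^2\le V+2\eta$ and $I(T;W'\mid R)\le H-\delta$. Let $P_{\mathbf t}$ be the product of the laws of $(R,W')$ given $T=t_i$. Admissibility and cost are unaffected by relabelling subjects, so in studying them we may treat the $T_i$ as i.i.d.

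Let $Q(\cdot\mid r)$ be the mixture of the law of $W'$ given $R=r$, with weight $e^{-\delta/2}$, and the uniform law on $\mathcal W$. Averaging over $\mathbf T$, the $\ell_i$ in (6) are i.i.d. with
$$E\ell_i\le I(T;W'\mid R)-H+\delta/2\le-\delta/2 .$$
They are bounded above by a constant. Their second moments are bounded too, because $\mathcal W$ is finite and $Q$ is bounded below. The one-sided Bernstein inequality gives $\Pr(\sum\ell_i>-n\delta/4)\le e^{-cn}$. By Markov's inequality, $P_{\mathbf T}$ is admissible except on an event of probability at most $n^3e^{-cn}$. When it is admissible, the chosen member of $\mathcal P$ has cost at most $\operatorname{cost}(P_{\mathbf T})+O(n^{-3})$.

In the survey, $h(E\,T)\ge H_0$ implies that $1-E\,T$ is bounded below. By Hoeffding's inequality, $m(\mathbf T)\ge cn$ except with exponentially small probability. For such $\mathbf T$, the chosen product law gives $\mathcal F$ exponentially small probability, so the design gives it probability $O(n^{-2})$.

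The estimator is bounded, and $E\operatorname{cost}(P_{\mathbf T})=E\,W'^2$. Conditioning on the covariates and potential outcomes and using (7), we obtain
$$E(\hat\psi-\psi)^2\le\frac{E\,W'^2}{4n}-\frac{E\,z_1^2}{n}+\operatorname{var}\bar\psi+O(n^{-2})\le\frac{V+2\eta}{4n}+O(n^{-2}).$$

*Step 5: the case $H(\mu_\pi)<H_0$.* This occurs only in the survey. Since $h(t)\ge-t\log t\ge\sigma(1-t)$, we have $1-E\,T\le H_0/\sigma$. Given $T=t$ and $R=1$, let
$$W=1-M^{-2}+M\cdot\mathrm{Bernoulli}\{q(t)\},\qquad q(t)=M^{-3}+\frac{1-t}{tM}\le\frac12 .$$
This weight is unbiased, and
$$E(W^2\mid T=t)\le1+1/M+(M+1/\sigma)(1-t).$$
The corresponding product law therefore satisfies $E\operatorname{cost}(P_{\mathbf T})\le1+\eta^2$, and its cost is always at least 1.

Let $Q(\cdot\mid1)$ be the law of $W$ at $t=1$, and let $Q(0\mid0)=1$. Given $T=t$ and $R=1$, the law of $W$ is a mixture of $Q(\cdot\mid1)$ and a point mass at the larger value. The point mass has weight at most $2(1-t)/(tM)$. By convexity, $t$ times the divergence of this law from $Q(\cdot\mid1)$ is at most
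$$6(1-t)\log M/M\le\sigma(1-t)/2 .$$
Under $P_{\mathbf t}$ it follows that
$$\ell_i\le R_i\ell_i,\qquad E(R_i\ell_i)\le t_i\log t_i+\frac{\sigma(1-t_i)}2\le-\frac{\sigma(1-t_i)}2,\qquad|R_i\ell_i|\le C(1-t_i).$$
The last bound holds because $\log t$, $\log q(t)$ and $\log\{1-q(t)\}$ are Lipschitz on $[\sigma,1]$, and $\ell_i=0$ when $t_i=1$. Hoeffding's inequality gives
$$P_{\mathbf t}\Big\{\sum\ell_i>-\sigma m(\mathbf t)/4\Big\}\le e^{-cm(\mathbf t)}.$$
So, for large $n$, $P_{\mathbf t}$ is admissible whenever $m(\mathbf t)>n^{2/5}$.

If instead $m(\mathbf t)\le n^{2/5}$, sampling is independent, and $\mathbf R\in\mathcal F$ except with probability at most $\exp(-n^{2/5}/3)$. On $\mathcal F$ we always have $|\hat\psi-\bar\psi|\le n^{-3/5}$. Using (7) with $z_i^2=1/4$, we conclude that $4nE(\hat\psi-\bar\psi)^2\le\eta^2+o(1)$. Since $4n\operatorname{var}\bar\psi\le1\le V$, Minkowski's inequality gives
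$$4nE(\hat\psi-\psi)^2\le(1+\eta)^2+o(1)\le V+3\eta+o(1).\qquad∎$$

### The lower bound

For a bounded function $f(t,r)$ that vanishes when $r\notin\mathcal A$, put $a(f)=\sum_{r\in\mathcal A}E\,f(T,r)$.

**Lemma 3.** *Fix $n$, $\mu$, a design $d$, a number $\lambda\in(0,1/2]$ and an integer $N>n^2$. There is a random element $U$, defined jointly with $(T,R)$ and determining $R$, such that*
$$I(T;U\mid R)\le\frac{\min\{D(d),nH\}}{n(1-\lambda)},\tag{8}$$
*and, for every $f$ as above with $|f|\le K$ and every SFB estimator,*
$$\sup_{\pi\in\Gamma_\mu}\mathcal R_n\ge\Big(1-\frac{n^2}N\Big)\frac{a(f)^2/4}{n(1-\lambda)^{-1}E\big[E\{f(T,R)\mid U\}^2\big]+10K^2/\lambda^2}.\tag{9}$$

*Proof.* We begin with a random choice of $\pi$, as in [1]. Divide the range of the first coordinate $x_1$ into $N$ equal cells. On cell $j$, let $\pi(x)$ be the quantile function of $\mu$ evaluated at the fractional part of $Nx_1+\xi_j$, where the $\xi_j$ are independent uniform variables. Every such $\pi$ lies in $\Gamma_\mu$. With probability at least $1-n^2/N$, the subjects fall in distinct cells. We condition on this event throughout. The $T_i$ are then i.i.d. with law $\mu$, and independent of $\mathbf X$.

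Let $B$ be a set containing each subject independently with probability $\lambda$, and let $J$ be a uniformly chosen subject. Take both independent of everything else. Conditionally on $J\notin B$, define
$$(T,R)=(T_J,R_J),\qquad U=(J,B,\mathbf X,\mathbf R,\mathbf T_B).$$
The pair $(T,R)$ has the required law.

*Proof of (8).* Put $\iota=I(T;R)=h(E\,T)-H$ and $\bar D=nH-\mathrm{Ent}(\mathbf R\mid\mathbf X,\mathbf T)$. Then $\bar D\le\min\{D(d),nH\}$, and
$$I(\mathbf T;\mathbf X,\mathbf R)=\mathrm{Ent}(\mathbf R\mid\mathbf X)-\mathrm{Ent}(\mathbf R\mid\mathbf X,\mathbf T)\le n\iota+\bar D .$$
Information about independent variables is superadditive. So for each fixed set $b$ we have $I(\mathbf T_b;\mathbf X,\mathbf R)\ge|b|\iota$, and
$$\sum_{i\notin b}I(T_i;\mathbf X,\mathbf R,\mathbf T_b)\le I(\mathbf T;\mathbf X,\mathbf R)-I(\mathbf T_b;\mathbf X,\mathbf R)\le(n-|b|)\iota+\bar D .$$
Averaging over $B$ gives $n(1-\lambda)I(T;U)\le n(1-\lambda)\iota+\bar D$. Since $I(T;U)=\iota+I(T;U\mid R)$, this proves (8).

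*Proof of (9).* For $|\tau|\le\lambda/K$, let the outcome mean in arm $r\in\mathcal A$ be
$$\big[1+\tau(2r-1)f\{\pi(x),r\}\big]/2 .$$
Then $\psi=c_0+\tau a(f)/2$ for every $\pi$ in our family. Put $Z_i=(2R_i-1)(2Y_i-1)$ if $R_i\in\mathcal A$, and otherwise let $Z_i$ be an independent fair sign. Given $(\mathbf X,\mathbf T,\mathbf R)$, the $Z_i$ are independent signs with means $\tau f_i$, where $f_i=f(T_i,R_i)$.

We bound the Fisher information about $\tau$ in $(\mathbf X,\mathbf R,\mathbf Z)$ at an arbitrary point $\tau_0$ of the interval. For $\tau$ near $\tau_0$, give $Z_i$ the mean
$$\tau_0f_i/\lambda\quad\text{if }i\in B,\qquad(\tau-\tau_0)f_i/(1-\lambda)\quad\text{if }i\notin B .$$
Averaging over $B$ recovers the original experiment, so revealing $(B,\mathbf T_B)$ can only increase the information. In the enlarged experiment the likelihood is proportional to
$$E\Big[\prod_{i\notin B}\Big\{1+\frac{(\tau-\tau_0)f_iZ_i}{1-\lambda}\Big\}\ \Big|\ \mathbf X,\mathbf R,B,\mathbf T_B\Big],$$
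with $\mathbf Z$ held fixed inside the expectation. Its score at $\tau_0$ is
$$\frac1{1-\lambda}\sum_{i\notin B}Z_i\,E(f_i\mid\mathbf X,\mathbf R,B,\mathbf T_B).$$
At $\tau_0$ the signs in this sum are fair and independent, both of one another and of the conditioning variables. The variance of the score is therefore
$$n(1-\lambda)^{-1}E\big[E\{f(T,R)\mid U\}^2\big],$$
which does not depend on $\tau_0$.

The likelihood of the original experiment is a positive polynomial in $\tau$, so the van Trees inequality [13] applies. It bounds the Bayes risk for $\tau$ below by the reciprocal of the mean Fisher information plus the information of the prior. The squared-cosine prior on $[-\lambda/K,\lambda/K]$ has information at most $10K^2/\lambda^2$. This gives (9). ∎

### Proof of Theorem 2(ii)

If $H=0$, the claim is Remark 1. Otherwise fix $\eta\in(0,1)$, and take $\delta$ from Lemma 1 with $H_0=H$. Choose $\lambda\le\min(\eta,1/2)$ with $H/(1-\lambda)\le H+\delta$. Put $K=2/(\sigma\delta)$ and $N=n^3$, and take $U$ from Lemma 3.

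Among functions with $|f|\le K$ that vanish for $r\notin\mathcal A$, let $f$ maximize
$$\Phi(f)=2a(f)-E\big[E\{f(T,R)\mid U\}^2\big].$$
A maximizer exists, since $\Phi$ is continuous and concave on a closed bounded convex subset of a Hilbert space. Put $W=E\{f(T,R)\mid U\}$. This is a weight, and (8) gives $I(T;W\mid R)\le H+\delta$.

The derivative of $\Phi$ at $f$ in direction $g$ is $2\sum_{r\in\mathcal A}E\{g(T,r)b_r(T)\}$. Optimality therefore implies
$$\sum_{r\in\mathcal A}E\{f(T,r)b_r(T)\}=K\beta(W).$$
The left side equals $a(f)-E\,W^2$, so
$$\Phi(f)=E\,W^2+2K\beta(W).$$
If $\beta(W)>\delta$ or $E\,W^2>5/\sigma$, then $\Phi(f)\ge4/\sigma\ge V$. Otherwise Lemma 1 gives $V\le E\,W^2+\eta$. In either case, $\Phi(f)\ge V-\eta$.

Using $a^2/y\ge2a-y$ in (9), we obtain
$$\sup_{\pi\in\Gamma_\mu}4n\mathcal R_n\ge\Big(1-\frac1n\Big)(1-\lambda)\Big(V-\eta-\frac{10K^2}{n\lambda^2}\Big).$$
Neither $K$ nor $\lambda$ depends on $n$. Let $n\to\infty$ and then $\eta\to0$. ∎

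### Proof of Theorem 4

For (i), apply Lemma 3 with $\lambda=1/2$, $K=1/\sigma$ and
$$f(T,r)=1/T^{(r)}-1/E\,T^{(r)},\qquad r\in\mathcal A .$$
Then $a(f)=\Delta$ and $E\{f(T,R)\mid R\}=0$. For each $r$, the values of $f(\cdot,r)$ lie in an interval of length $1/\sigma$. Pinsker's inequality and (8) give
$$E\big[E\{f(T,R)\mid U\}^2\big]\le\frac{I(T;U\mid R)}{2\sigma^2}\le\frac{D(d)}{n\sigma^2}.$$
Substitute in (9) and let $N\to\infty$.

For (ii), if $D<1$, sample independently and take $\hat\psi=0$. Otherwise, apply the design and estimator of the Corollary to the first $\lfloor D\rfloor$ subjects in their original order, and select the others independently. The deficit is at most $\lfloor D\rfloor\log2\le D$, and the risk is at most $C_\sigma/\lfloor D\rfloor$. ∎
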